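# The Query Complexity of Sign-P Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that sign information suffices to carry out bisection in $n$ dimensions. We consider complementarity problems on the unit cube for continuous maps whose directions of monotonicity form a sign-nonsingular matrix with positive diagonals. No bound on the slopes is assumed. We prove that an $\varepsilon$-solution can be found by observing the signs of the map at no more than $\lceil n\log_2(14/\varepsilon)\rceil$ points. In the worst case over such patterns, this is optimal up to an additive $\mathrm{O}(n)$ among deterministic algorithms, even those that observe exact values. For equations with nonzero diagonals and slopes bounded above and away from zero, we show that sign-nonsingularity is exactly the condition under which $\mathrm{O}(\log(1/\varepsilon))$ evaluations suffice for all such bounds. Our results concern the number of evaluations; we do not obtain polynomial running time.

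## 1 Introduction

We study the following problem for a continuous map $F:[0,1]^n\to\mathbb{R}^n$:

$$\begin{array}{lll}\mathrm{CP}(F): & \text{find} & x\in[0,1]^n\\ & \text{s.t.} & F_i(x)>0\Rightarrow x_i=0,\quad F_i(x)<0\Rightarrow x_i=1\qquad(i=1,\dots,n).\end{array}$$

It includes Brouwer fixed point problems. It also includes the linear complementarity problem $\mathrm{LCP}(A,b)$ with a $P$-matrix $A$, by taking $F(x)=RAx+b$ for a large $R$.

Let $\mathcal{Q}(A)$ be the set of matrices with the sign pattern of $A$. A square matrix $A$ is *sign-nonsingular* if no member of $\mathcal{Q}(A)$ is singular. This can be tested in polynomial time [16]. Kakimura [14] characterized the LCPs with nonzero diagonals for which the signs of $A$ and $b$ determine the signs of the solutions. He also showed that $\mathcal{Q}(A)$ consists of $P$-matrices exactly when $A$ is sign-nonsingular with positive diagonals, and called such an $A$ a *sign-$P$-matrix*. These patterns describe systems without positive feedback. Their role in uniqueness theorems for nonlinear systems is well known [10, 18].

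Sign-solvability is a restrictive property, and it says nothing about the size of a solution. We therefore ask the next question. Suppose that we know only the sign pattern of a system, but may observe the signs of its residuals at points of our choice. How many observations are needed to locate a solution?

Let $\mathcal{F}(A)$ be the set of continuous maps $F:[0,1]^n\to\mathbb{R}^n$ such that, for each $i$,

$$a_{ij}(x_j-y_j)\ge0\ \text{ for all } j\quad\Longrightarrow\quad F_i(x)\ge F_i(y).$$

This is the nonlinear counterpart of $\mathcal{Q}(A)$. A *sign query* at $y$ returns some $s\in\{\pm1\}^n$ with $s_iF_i(y)\ge0$ for all $i$. A *value query* returns $F(y)$. A point $x$ of the cube is an *$\varepsilon$-solution* of $\mathrm{CP}(F)$ if, for each $i$, the $i$th condition holds at some point of the cube within $\ell_\infty$-distance $\varepsilon$ of $x$. For $n=1$, this is what ordinary bisection delivers.

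We first show that, for every sign-$P$-matrix $A$ and every $F\in\mathcal{F}(A)$, an $\varepsilon$-solution can be found with $\lceil n\log_2(14/\varepsilon)\rceil$ sign queries. We then show that, for a triangular pattern, deterministic algorithms need $n\lfloor\log_2(1/(5\varepsilon))\rfloor$ queries, even with exact values. Thus the worst-case query complexity is

$$n\log_2(1/\varepsilon)\pm\mathrm{O}(n).$$

In this sense, arbitrary negative feedback costs only $\mathrm{O}(n)$ more queries than solving a triangular system one variable at a time.

We also prove a converse for systems of equations with nonzero diagonals and bounded slopes. If the pattern is not sign-nonsingular, then for suitable slope bounds $\Omega(1/\varepsilon)$ value queries are necessary, even when the zero is promised to be unique. Finally, for Lipschitz complementarity problems, polynomially many value queries still suffice when one variable and its condition are exempt from all sign restrictions.

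General fixed point problems require exponentially many queries [12]. Hollender, Lawrence, and Segal-Halevi [13] gave monotonicity conditions under which polylogarithmically many evaluations suffice in fixed dimension. Nested bisection, as used for contractions in [9], yields bounds with $n$ in the exponent. To our knowledge, no bound polynomial in both $n$ and $\log(1/\varepsilon)$ was known for all sign-$P$ patterns.

The closest earlier method is that of Chen, Li, and Yannakakis [4]. They find fixed points of $\ell_\infty$-contractions with polynomially many queries by repeatedly querying a balanced point of a candidate set. Haslebacher, Lill, Schnider, and Weber [11] extended this to $\ell_p$-contractions through a centerpoint theorem. We take from these papers the idea of obtaining a balanced query topologically. In our setting there is no contraction, no Lipschitz constant, and no condition number. We instead construct a finite candidate set from the sign pattern alone, and show that it can be halved exactly.

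For $\ell_\infty$-contractions, a recent search procedure of OpenAI also achieves polynomial running time; see [1, 5]. We fall short of the corresponding statement. Our algorithm maintains an exponentially large set and chooses its queries by exhaustive search. In particular, it does not improve the running time for explicitly given LCPs, for which see [15].

We use the following notation. Let $N=\{1,\dots,n\}$, and let $e_i$ be the $i$th unit vector. The norm $\|\cdot\|$ is the $\ell_\infty$-norm, logarithms are to base 2, and $0<\varepsilon\le1$. The median of three numbers is denoted by $\operatorname{mid}$, and $\pi$ is the coordinatewise projection onto $[0,1]^n$. All algorithms are deterministic. We use the fact that $A$ is sign-nonsingular if and only if $\det A$ has a nonzero expansion term and all such terms have the same sign [3]. For a sign-$P$-matrix, that sign is positive.

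Section 2 proves a bisection theorem for finite sets. Section 3 describes the algorithm, and Section 4 proves the matching lower bound. Section 5 contains the characterization and the extension to one unrestricted variable.

## 2 Bisection of Finite Sets

A *row family* $\mathcal{G}=(G_1,\dots,G_n)$ consists of nonempty finite sets of rational row vectors of length $n$. As in the generalized LCP of Cottle and Dantzig [6], a *representative* is a matrix whose $i$th row belongs to $G_i$ for every $i$. We call $\mathcal{G}$ *regular* if every representative has positive determinant. We write $z\succ_i0$ if $gz>0$ for all $g\in G_i$.

**Lemma 2.1.** *If $\mathcal{G}$ is regular, then for every $z\neq0$ there is an index $i$ with $z\succ_i0$ or $-z\succ_i0$.*

*Proof.* Otherwise, the convex hull of each $G_i$ contains a vector orthogonal to $z$. These vectors form a singular matrix. By multilinearity, its determinant is a convex combination of determinants of representatives, and hence is positive. This is a contradiction. □

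For $y\in\mathbb{R}^n$ and $r\in\{\pm1\}^n$, we say that $(y,r)$ *excludes* $x$ if $r_i(x-y)\succ_i0$ for some $i$. If the $i$th residual has sign $r_i$ at $y$ and is strictly increasing with respect to $\succ_i$, then it cannot vanish at such an $x$.

**Theorem 2.2.** *Let $\mathcal{G}$ be regular, and let $X\subset\mathbb{R}^n$ be finite. There is a point $y\in\mathbb{Q}^n$ such that, for every $r\in\{\pm1\}^n$, the pair $(y,r)$ excludes all but at most $\lceil|X|/2\rceil$ points of $X$.*

*Proof.* We may assume $|X|\ge2$. Define $m:\mathbb{R}^n\to\mathbb{R}^n$ by

$$m_i(z)=\max\Big\{0,\min_{g\in G_i}gz\Big\}+\min\Big\{0,\max_{g\in G_i}gz\Big\}.$$

This map is Lipschitz, odd, and positively homogeneous. Moreover, $m_i(z)>0$ if and only if $z\succ_i0$. By Lemma 2.1 and compactness, there is $c>0$ with $\|m(z)\|_1\ge c\|z\|$ for all $z$.

Let $\rho$ be $c/2$ times the least distance between distinct points of $X$. Put

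$$u(z)=\frac{m(z)}{\max\{\rho,\|m(z)\|_1\}},\qquad \Phi(y)=\sum_{x\in X}u(y-x).$$

The map $u$ is continuous and odd, and $\|u(z)\|_1\le1$. For each $y$, we have $\|u(y-x)\|_1=1$ for all but at most one $x\in X$.

We claim that $\Phi$ has a zero. On the sphere $\|y\|=R$, we have $\|m(y)\|_1\ge cR$, whereas $m(y-x)-m(y)$ is bounded independently of $R$ for $x\in X$. Hence $u(y-x)-u(y)$ tends to zero uniformly as $R\to\infty$. For large $R$, it follows that

$$\big\|\Phi(y)-|X|u(y)\big\|_1<|X|=\big\||X|u(y)\big\|_1$$

on this sphere. Thus $\Phi$ is homotopic to the odd map $|X|u$ through maps that do not vanish on the sphere. By Borsuk's theorem [2], its degree is odd. Therefore $\Phi$ has a zero, and we can choose a rational $y$ with $\|\Phi(y)\|_1<1$.

Fix $r$, and let $k$ be the number of points of $X$ not excluded by $(y,r)$. A point $x$ is excluded exactly when $r_im_i(y-x)<0$ for some $i$. Hence every point that is not excluded satisfies $r^{\mathrm T}u(y-x)=\|u(y-x)\|_1$. This value is nonnegative, and equals one with at most one exception. Every excluded point satisfies $r^{\mathrm T}u(y-x)\ge-1$. Therefore

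$$(k-1)-(|X|-k)\le r^{\mathrm T}\Phi(y)<1,$$

which gives $k\le\lceil|X|/2\rceil$. □

The excluded region need not reveal anything about a single coordinate. For example, the incidence matrix of the Fano plane, arranged to have positive diagonals, is a sign-$P$-matrix [3, 16]. If all residuals at $y$ are positive, we can rule out a zero $x$ for which $x-y$ is positive on a whole line of the plane. This leaves both signs possible for every $x_j-y_j$. For this reason we halve a set of points rather than a box.

## 3 Algorithm for Sign-P Patterns

We work with a slightly more general notion than a sign pattern. A row family $\mathcal{G}$ is *admissible* if it has the following properties.

- Every representative has nonnegative determinant.
- Each $G_i$ contains $e_i$.
- For each $i$, there is a vector $d^i$ with $\|d^i\|\le1$ and $gd^i\ge1$ for all $g\in G_i$.

A map $F:\mathbb{R}^n\to\mathbb{R}^n$ is *$\mathcal{G}$-monotone* if $F_i(x)\ge F_i(y)$ whenever $gx\ge gy$ for all $g\in G_i$.

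A sign-$P$-matrix $A$ gives the family

$$G_i=\{(\operatorname{sgn}a_{ij})e_j\mid a_{ij}\ne0\}.\tag{1}$$

The determinant of a representative is either zero or the sign of a nonzero expansion term of $\det A$. Hence this family is admissible, with $d^i_j=\operatorname{sgn}a_{ij}$. If $F\in\mathcal{F}(A)$, then $F\circ\pi$ is $\mathcal{G}$-monotone.

### 3.1 The Candidate Set

Let $\mathcal{G}$ be admissible. Put

$$K=\lceil2/\varepsilon\rceil,\qquad \delta=\frac1{8nK},\qquad \tilde G_i=\{g+\delta e_i\mid g\in G_i\}.$$

The family $\tilde{\mathcal{G}}$ is regular. Indeed, for a representative $M$ of $\mathcal{G}$,

$$\det(M+\delta I)=\sum_{S\subseteq N}\delta^{|S|}\det M_S\ge\delta^n,$$

where $M_S$ is the representative obtained by replacing row $i$ with $e_i$ for each $i\in S$. In the rest of this section, $\succ_i$ and exclusion refer to $\tilde{\mathcal{G}}$.

Each row receives its own shifted grid of *levels*,

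$$\Lambda_i=\Big\{\frac1K\Big(k+\frac{i}{2n+1}\Big)\ \Big|\ k\in\mathbb{Z}\Big\}.$$

The *hyperplanes of row $i$* are $x_i=0$, $x_i=1$, and $\tilde gx=\lambda$ for $\tilde g\in\tilde G_i$ and $\lambda\in\Lambda_i$. The *candidate set* $X_0$ consists of the points of $[0,1]^n$ that lie on a hyperplane of every row.

By regularity, any choice of one hyperplane per row determines exactly one point. Only finitely many of these hyperplanes meet the cube, so $X_0$ is a finite set of rational points. For sign patterns, we bound its size using the following lemma.

**Lemma 3.1.** *The determinant of a sign-nonsingular matrix $A$ of order $n$ has at most $n^n/n!<\mathrm{e}^n$ nonzero expansion terms.*

*Proof.* Let $\tau$ be the number of these terms. Let $B$ be the $\{0,1\}$-matrix marking the positions that occur in at least one of them. Every nonzero entry of $B$ lies in a nonzero term. By the theorem of Sinkhorn and Knopp [17], there are positive numbers $\alpha_i,\beta_j$ such that $P=(\alpha_ib_{ij}\beta_j)$ is doubly stochastic.

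Put $\kappa=\prod_i\alpha_i\beta_i$. The permanent of a doubly stochastic matrix is at least $n!/n^n$ [7, 8]. Thus $\tau\kappa\ge n!/n^n$.

The matrix $C=((\operatorname{sgn}a_{ij})\sqrt{p_{ij}})$ has $\tau$ nonzero expansion terms. They all have the same sign and absolute value $\sqrt\kappa$. The rows of $C$ have Euclidean length one, so Hadamard's inequality gives $\tau\sqrt\kappa\le1$. Consequently,

$$\tau=\frac{\tau^2\kappa}{\tau\kappa}\le\frac{n^n}{n!}.\qquad\square$$

**Lemma 3.2.** *For the family (1) of a sign-$P$-matrix, $|X_0|\le(14/\varepsilon)^n$.*

*Proof.* Let $x\in X_0$, and choose a hyperplane of each row through $x$. If the hyperplane of row $i$ is $\pm x_j+\delta x_i=\lambda$, put $\sigma(i)=j$. Then $Kx_j$ is within $K\delta$ of $\pm i/(2n+1)$ modulo one. If it is $x_i=0$ or $x_i=1$, put $\sigma(i)=i$. Then $Kx_i$ is zero modulo one.

Suppose that two different rows have the same image $j$. At most one of them uses a facet of the cube. Hence $Kx_j$ is within $K\delta$ of two multiples of $1/(2n+1)$ that are distinct modulo one. This is impossible, because $2K\delta=1/(4n)<1/(2n+1)$. Thus $\sigma$ is a bijection corresponding to a nonzero term of $\det A$.

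Once $\sigma$ is fixed, row $i$ has at most $K+2$ possible hyperplanes: the $K$ levels with $(\operatorname{sgn}a_{i\sigma(i)})\lambda\in[-\delta,1+\delta]$, and two facets. Since $K+2\le5/\varepsilon$, Lemma 3.1 gives $|X_0|\le(5\mathrm{e}/\varepsilon)^n\le(14/\varepsilon)^n$. □

### 3.2 The Algorithm

An exact solution need not belong to $X_0$. We therefore adjust the observed signs so that they agree with a rounded problem that does have a solution in $X_0$.

For $y\in\mathbb{R}^n$, define the vector $q_i(y)$, indexed by $\tilde G_i$, by

$$q_i(y)_{\tilde g}=\max\{\lambda\in\Lambda_i\mid\lambda\le\tilde gy\}.$$

These vectors are compared coordinatewise.

**Algorithm:** Bisection for an admissible family.

**Input:** An admissible family $\mathcal{G}$, a tolerance $\varepsilon$, and sign queries to a $\mathcal{G}$-monotone map $F$.

**Output:** A point $x^*\in[0,1]^n$.

**Step 1:** Set $X=X_0$, and set $S_i^+=S_i^-=\emptyset$ for all $i\in N$.

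**Step 2:** While $|X|>1$, do the following.

- **2-1:** Choose $y$ as in Theorem 2.2 for $\tilde{\mathcal{G}}$ and $X$. Make a sign query at $y$, and let $s$ be the answer.
- **2-2:** For each $i$, define $r_i$ by the first applicable rule.
  - (a) If $y_i>1$, set $r_i=+1$. If $y_i<0$, set $r_i=-1$.
  - (b) If $q_i(y)\ge q_i(p)$ for some $p\in S_i^+$, set $r_i=+1$.
  - (c) If $q_i(y)\le q_i(p)$ for some $p\in S_i^-$, set $r_i=-1$.
  - (d) Set $r_i=s_i$. Add $y$ to $S_i^+$ if $s_i=+1$, and to $S_i^-$ otherwise.
- **2-3:** Delete from $X$ the points excluded by $(y,r)$.

**Step 3:** Return the remaining point of $X$.

Step 2-1 can be carried out without queries by enumerating rational points and testing all $2^n$ sign vectors for each.

**Theorem 3.3.** *Let $\mathcal{G}$ be admissible and let $F$ be $\mathcal{G}$-monotone. The algorithm makes at most $\lceil\log|X_0|\rceil$ queries and returns a point $x^*$ such that, for every $i$,*

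$$x_i^*<1\Rightarrow F_i(x^*+\varepsilon d^i)\ge0,\qquad x_i^*>0\Rightarrow F_i(x^*-\varepsilon d^i)\le0.\tag{2}$$

*Proof.* Theorem 2.2 holds for every sign vector, including the adjusted vector $r$. Thus each iteration reduces $|X|$ to at most $\lceil|X|/2\rceil$. It remains to show that a point survives and satisfies (2).

Let $S_i^\pm$ denote the sets at termination. Rule (d) is used only when (b) and (c) fail. Therefore

$$\text{no }p\in S_i^+\text{ and }p'\in S_i^-\text{ satisfy }q_i(p)\le q_i(p').\tag{3}$$

With the conventions $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$, define

$$\varphi_i^+(x)=\max_{p\in S_i^+}\ \min_{\tilde g\in\tilde G_i}\big(\tilde gx-q_i(p)_{\tilde g}\big),$$

$$\varphi_i^-(x)=\min_{p\in S_i^-}\ \max_{\tilde g\in\tilde G_i}\big(\tilde gx-q_i(p)_{\tilde g}-1/K\big),$$

and put $H_i^\pm(x)=\operatorname{mid}(x_i-1,\ \varphi_i^\pm(x),\ x_i)$.

We first show that every pair $(y,r)$ produced by the algorithm satisfies

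$$r_iH_i^+(y)\ge0\quad\text{and}\quad r_iH_i^-(y)\ge0\qquad(i\in N).\tag{4}$$

This is immediate if $y_i\notin[0,1]$, so assume $y_i\in[0,1]$. We have $\varphi_i^+(y)\ge0$ exactly when $q_i(y)\ge q_i(p)$ for some $p\in S_i^+$. Likewise, $\varphi_i^-(y)<0$ exactly when $q_i(y)\le q_i(p)$ for some $p\in S_i^-$. The first event occurs if $r_i=+1$, and the second occurs if $r_i=-1$. By (3), they cannot both occur. Hence both values $\varphi_i^\pm(y)$ are nonnegative if $r_i=+1$, and both are negative if $r_i=-1$. Since $y_i-1\le0\le y_i$, this proves (4).

Now let $H$ be either $H^+$ or $H^-$. The map $x\mapsto x-H(x)$ is continuous and sends the cube into itself. By Brouwer's theorem, $H$ has a zero $\hat x$ in the cube.

The function $H_i$ is formed by maxima and minima from finitely many affine functions, each vanishing exactly on a hyperplane of row $i$. Hence $\hat x\in X_0$. Each of these affine functions is strictly increasing with respect to $\succ_i$, and therefore so is $H_i$. If some pair $(y,r)$ excluded $\hat x$ through index $i$, we would have

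$$0<r_i\big(H_i(\hat x)-H_i(y)\big)=-r_iH_i(y),$$

contrary to (4). Thus $\hat x$ survives. Since at most one point survives, the output is well defined and satisfies

$$H^+(x^*)=H^-(x^*)=0.$$

Suppose that $x_i^*<1$. Then $H_i^+(x^*)=0$ implies $\varphi_i^+(x^*)\ge0$. Hence there is $p\in S_i^+$ with $\tilde gx^*\ge q_i(p)_{\tilde g}>\tilde gp-1/K$ for all $\tilde g\in\tilde G_i$. As $x_i^*$ and $p_i$ both lie in $[0,1]$,

$$g(x^*-p)\ge-1/K-\delta\ge-\varepsilon\qquad(g\in G_i).$$

Monotonicity gives $F_i(x^*+\varepsilon d^i)\ge F_i(p)\ge0$.

Suppose next that $x_i^*>0$. Then $\varphi_i^-(x^*)\le0$, so there is $p\in S_i^-$ with $\tilde gx^*\le\tilde gp+1/K$ for all $\tilde g\in\tilde G_i$. It follows that $g(x^*-p)\le\varepsilon$ for all $g\in G_i$. Hence $F_i(x^*-\varepsilon d^i)\le F_i(p)\le0$. □

We now obtain the main result.

**Theorem 3.4.** *Let $A$ be a sign-$P$-matrix of order $n$. There is an algorithm, depending only on $\varepsilon$ and the sign pattern of $A$, that finds an $\varepsilon$-solution of $\mathrm{CP}(F)$ for every $F\in\mathcal{F}(A)$ with at most $\lceil n\log(14/\varepsilon)\rceil$ sign queries.*

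*Proof.* Apply Theorem 3.3 to the family (1) and the map $F\circ\pi$. Lemma 3.2 bounds the number of queries.

Suppose that the $i$th condition fails at $x^*$. If $F_i(x^*)>0$, then $x_i^*>0$. By (2) and continuity, $F_i$ has a zero on the segment from $x^*$ to $\pi(x^*-\varepsilon d^i)$. If $F_i(x^*)<0$, the same holds for the segment to $\pi(x^*+\varepsilon d^i)$. Both segments lie in the cube and within distance $\varepsilon$ of $x^*$. □

The same algorithm recovers the polynomial query complexity of $\ell_\infty$-contractions proved in [4].

**Corollary 3.5.** *If $f:[0,1]^n\to[0,1]^n$ is nonexpansive in the $\ell_\infty$-norm, then $\lceil n\log(16n/\varepsilon)\rceil$ evaluations of $f$ suffice to find $x$ with $\|x-f(x)\|\le2\varepsilon$.*

*Proof.* Let $G_i=\{e_i\}\cup\{e_i\pm e_j\mid j\ne i\}$ and $d^i=e_i$. Every representative has positive diagonals and is weakly diagonally dominant, so $\mathcal{G}$ is admissible. The map $F(x)=x-f(\pi(x))$ is $\mathcal{G}$-monotone and $2$-Lipschitz. Each row has at most $4n(K+1)\le16n/\varepsilon$ hyperplanes meeting the cube. The claim follows from (2), since $F_i(x)\le0$ when $x_i=0$ and $F_i(x)\ge0$ when $x_i=1$. □

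## 4 A Matching Lower Bound

Let $L$ be the lower triangular matrix with all entries on and below the diagonal equal to one. It is a sign-$P$-matrix.

**Theorem 4.1.** *Let $\varepsilon\le1/10$. Every algorithm that finds an $\varepsilon$-solution of $\mathrm{CP}(F)$ for all $F\in\mathcal{F}(L)$ makes at least $n\lfloor\log(1/(5\varepsilon))\rfloor$ value queries in the worst case.*

*Proof.* Divide $[0,1]$ into $m=\lfloor1/(5\varepsilon)\rfloor$ cells of equal length, with each shared endpoint assigned to the cell on its right. Let $c(t)$ be the midpoint of the cell containing $t$, and put $\psi(t)=\operatorname{mid}(-1,t,1)$.

Fix a vector $a$ of cell midpoints and a finite set $Y$ of points of the cube. For each $i$, choose a continuous nondecreasing function $\beta_i:[0,1]\to[-1,1]$ that vanishes on $[a_i-2\varepsilon,a_i+2\varepsilon]$ and satisfies

$$\beta_i(y_i)=\operatorname{sgn}(c(y_i)-a_i)\qquad(y\in Y).$$

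This is possible because that interval lies in the interior of the cell of $a_i$. Starting with $p_0=0$, define

$$p_i(x)=\psi\big(2p_{i-1}(x)+\beta_i(x_i)\big),\qquad F_i(x)=\psi\Big(2p_{i-1}(x)+\psi\Big(\frac{x_i-a_i}{\varepsilon}\Big)\Big).$$

Then $F\in\mathcal{F}(L)$.

Every $\varepsilon$-solution $x$ satisfies $\|x-a\|\le\varepsilon$. To see this by induction, assume the bound for the coordinates before $i$. Let $x'$ be a point within distance $\varepsilon$ of $x$ at which the $i$th condition holds. Then $p_{i-1}(x')=0$, so $F_i(x')$ has the sign of $x_i'-a_i$. Since $0<a_i<1$, the condition forces $x_i'=a_i$. In particular, an $\varepsilon$-solution determines $a$.

For $y\in Y$, let $i$ be the first index with $c(y_i)\ne a_i$, or $n+1$ if there is none. Then

$$F_j(y)=\psi\Big(\frac{y_j-c(y_j)}{\varepsilon}\Big)\quad(j<i),\qquad F_j(y)=\operatorname{sgn}(c(y_i)-a_i)\quad(j\ge i).\tag{5}$$

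An adversary answers according to (5), while fixing $a_1,a_2,\dots$ in order. Suppose that $a_1,\dots,a_{i-1}$ are fixed and a set $J$ of at least two midpoints remains possible for $a_i$. If a query $y$ has $c(y_j)\ne a_j$ for some $j<i$, its answer is already determined. Otherwise, the adversary keeps the larger of the parts of $J$ strictly below and strictly above $c(y_i)$. This determines the answer, leaves at least $\lfloor|J|/2\rfloor$ midpoints, and does not restrict the later coordinates.

Fixing each coordinate thus takes at least $\lfloor\log m\rfloor$ queries. If the algorithm stops after fewer than $n\lfloor\log m\rfloor$ queries, two different vectors $a$ remain possible. Taking $Y$ to be the set of queried points, we obtain two maps in $\mathcal{F}(L)$ that give the same answers and have no common $\varepsilon$-solution. □

## 5 Characterization for Patterns with Nonzero Diagonals

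Define the residual of $\mathrm{CP}(F)$ by

$$\Theta_i(x)=\operatorname{mid}(x_i-1,\ F_i(x),\ x_i).$$

On the cube, $\Theta_i(x)=0$ is equivalent to the $i$th condition. We begin with an error bound.

**Lemma 5.1.** *Let $A$ be a sign-$P$-matrix, $F\in\mathcal{F}(A)$, and $0<\eta\le1$. Suppose that each $F_i$ is $2$-Lipschitz in each variable and that $F_i(x)-\eta x_i$ is nondecreasing in $x_i$. Then all $x,y$ in the cube satisfy*

$$\|x-y\|\le C\|\Theta(x)-\Theta(y)\|,\qquad C=n!\,(2/\eta)^n.$$

*Proof.* Changing one coordinate at a time, we write $F(x)-F(y)=J(x-y)$. Here each entry of $J$ is zero or has the sign of the corresponding entry of $A$, all entries have absolute value at most two, and the diagonal entries are at least $\eta$.

The number $\Theta_i(x)-\Theta_i(y)$ lies between $x_i-y_i$ and $F_i(x)-F_i(y)$. Hence $\Theta(x)-\Theta(y)=J'(x-y)$, where $J'=D+(I-D)J$ for a diagonal matrix $D$ with entries in $[0,1]$. The matrix $J'$ has the three properties just stated for $J$. All its expansion terms are nonnegative, so $\det J'\ge\eta^n$. Cramer's rule gives the bound. □

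### 5.1 Characterization

For $0<\eta<1$, let $\mathcal{F}_\eta(A)$ consist of those $F\in\mathcal{F}(A)$ for which, whenever $a_{ij}\ne0$, all difference quotients of $F_i$ in $x_j$ have absolute value in $[\eta,1]$. In the *zero problem*, we are given $F\in\mathcal{F}_\eta(A)$ with exactly one zero in the cube, and must find $x$ with $\|F(x)\|\le\varepsilon$.

**Theorem 5.2.** *Let $A$ be a square matrix with nonzero diagonals.*

1. *If $A$ is sign-nonsingular, then for every $\eta$ the zero problem can be solved with $n\log(1/\varepsilon)+\mathrm{O}(n^2\log(2n/\eta))$ sign queries.*
2. *Otherwise, there are $\eta,c>0$, depending on $A$, such that the zero problem requires at least $c/\varepsilon$ value queries for all sufficiently small $\varepsilon$.*

*Proof.* Suppose first that $A$ is sign-nonsingular. After negating rows, we may assume that it is a sign-$P$-matrix. Apply Theorem 3.4 with tolerance $\varepsilon'=\varepsilon/(n^2C)$, where $C$ is as in Lemma 5.1. The residual is $n$-Lipschitz, so the output $x$ satisfies $\|\Theta(x)\|\le n\varepsilon'$. By Lemma 5.1, $x$ is within $\varepsilon/n$ of the zero of $F$. Hence $\|F(x)\|\le\varepsilon$.

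Suppose next that $A$ is not sign-nonsingular. Its diagonal term is nonzero, so $\det A$ has terms of both signs. Thus $\mathcal{Q}(A)$ contains matrices with positive and with negative determinant. Pass from the first to the second by changing one entry at a time, and consider the first step at which the determinant ceases to be positive. The determinant is a nonconstant affine function of the entry $(i,j)$ being changed. We therefore obtain a singular $J\in\mathcal{Q}(A)$ whose $(i,j)$-cofactor is nonzero, where $a_{ij}\ne0$.

The matrix $J$ has rank $n-1$. Its adjugate supplies a column vector $z$ and a row vector $v$ with

$$Jz=0,\qquad z_j=1,\qquad vJ=0,\qquad v_i=1.$$

Scale $J$ and choose $\eta>0$ so that its nonzero entries have absolute values in $[2\eta,1-\eta]$. Let $o$ be the center of the cube, and put $t=2\varepsilon\|v\|_1$. For $|\lambda|\le1/(2\|z\|)$, define

$$\bar F(x)=J(x-o)+te_i,\qquad F^\lambda(x)=\bar F(x)-\max\{0,\ t-\eta|x_j-o_j-\lambda|\}\,e_i.$$

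Then $F^\lambda\in\mathcal{F}_\eta(A)$, and

$$vF^\lambda(x)=\min\{t,\ \eta|x_j-o_j-\lambda|\}.$$

It follows that $o+\lambda z$ is the unique zero of $F^\lambda$, and it lies in the cube. Outside the slab $|x_j-o_j-\lambda|<t/\eta$, we have $F^\lambda=\bar F$ and $\|F^\lambda\|\ge2\varepsilon$.

There are $\Omega(1/\varepsilon)$ values of $\lambda$ with pairwise disjoint slabs. Answer all queries according to $\bar F$. As long as two slabs contain no query, both corresponding maps are consistent with the answers, and no output is correct for both. Hence $\Omega(1/\varepsilon)$ queries are necessary. □

### 5.2 One Unrestricted Variable

We close by allowing positive feedback, provided that it all passes through one variable.

**Corollary 5.3.** *Let $A$ be a sign-$P$-matrix of order $n$. Let $F=(F_0,\dots,F_n)$ be a map of $(t,x)\in[0,1]^{1+n}$ whose components are $1$-Lipschitz in each variable. Suppose that $(F_1,\dots,F_n)(t,\cdot)\in\mathcal{F}(A)$ for every $t$. Then a point with $\|\Theta(t,x)\|\le\varepsilon$ can be found with $\mathrm{O}(n^3\log^2(2n/\varepsilon))$ value queries.*

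*Proof.* Put $\eta=\varepsilon/2$, take $C$ from Lemma 5.1, and put $\zeta=\varepsilon/(4nC)$. For $i\ge1$, replace $F_i$ by $F_i+\eta x_i$, and let $\tilde\Theta$ be the vector of the resulting $n$ residuals. It is $2n$-Lipschitz in $x$ and $1$-Lipschitz in $t$.

For any $t$, Theorem 3.4 with tolerance $\zeta/(2n)$ gives a point $x(t)$ with $\|\tilde\Theta(t,x(t))\|\le\zeta$. This takes $\mathrm{O}(n^2\log(2n/\varepsilon))$ queries. By Lemma 5.1,

$$\|x(t)-x(t')\|\le C\big(2\zeta+|t-t'|\big).$$

The function $\theta(t)=\Theta_0(t,x(t))$ satisfies $\theta(0)\le0\le\theta(1)$. In $\mathrm{O}(n\log(2n/\varepsilon))$ bisection steps, we find $t,t'$ with $|t-t'|\le\zeta$ and $\theta(t)\le0\le\theta(t')$. Then

$$|\theta(t)|\le\theta(t')-\theta(t)\le\zeta+3nC\zeta\le\varepsilon.$$

For $i\ge1$, we have $|\Theta_i(t,x(t))|\le\zeta+\eta\le\varepsilon$. □

No such bound holds with two unrestricted variables. That case contains the planar Brouwer problem, whose query complexity grows as a power of $1/\varepsilon$ [12].
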